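# The Cost of Dimension in Conditional Monte Carlo Density Estimation When Shocks Have an Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional Monte Carlo density estimator converges at the parametric rate in every dimension. We ask how the cost of a fixed $L_1$ accuracy grows with the dimension $k$, for the stationary density of a contracting autoregression whose shocks have IID coordinates. Cost is the number of evaluations of the drift used to compute the density at a point; other arithmetic is free. Suppose the shock density behaves like $w^{\alpha-1}$ at the lower end of its support, with $0<\alpha\le1$, and is regular elsewhere. Then the least worst-case cost over all algorithms is $\exp(k^{1-\alpha/2+o(1)})$. The exponent is $1/2$ for uniform, truncated normal and exponential shocks, and $3/4$ for squared normal shocks. The lower bound holds for all $\alpha<2$, even for analytic models that are stationary after two periods. The upper bound is attained by importance sampling, whereas the original estimator can require $e^{ck}$ draws.

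**Keywords:** Stationary densities, simulation, curse of dimensionality, lower bounds
**JEL Classification Codes:** C15, C63

## 1 Introduction

Many densities in economics can be written as averages of known conditional densities. Braun, Li and Stachurski (2009), hereafter BLS, study the estimator that takes this average along a simulated path. They call it the conditional Monte Carlo density estimator (CMCDE). They prove that it is $L_1$ consistent under ergodicity. Under $V$-uniform ergodicity and a second moment condition, its $L_2$ error is $O_P(n^{-1/2})$. This rate requires no smoothness and does not deteriorate with the dimension.

BLS also point out that $L_1$ is the natural norm for densities. This raises a question that a rate in $n$ cannot answer. How much work does a given $L_1$ accuracy require when the dimension is large, and how much of that work could a better method save?

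We answer this question for the model

$$X_{t+1}=F(X_t)+W_{t+1},\qquad X_t\in\mathbb R^k, \tag{1}$$

where $F$ is a Euclidean contraction and the coordinates of the shocks are IID. We consider shock densities with an *edge*, that is, a finite endpoint near which the density behaves like $w^{\alpha-1}$. Edges appear whenever shocks are truncated to obtain a compact state space.

Our first result is a lower bound. For $\alpha<2$, an algorithm that evaluates $F$ at most $\exp(ck^{1-\alpha/2}/\log k)$ times does asymptotically no better, in the worst case, than reporting the zero function. The algorithm may be adaptive and randomized, and may use fresh evaluations for each point at which the density is wanted.

Our second result shows that the exponent is exact when $\alpha\le1$ and the shock density is regular away from its edge. In that case an importance-weighted CMCDE has vanishing $L_1$ error with $\exp(Ck^{1-\alpha/2}\log^5k)$ evaluations per point. The unweighted CMCDE can need $e^{ck}$. The upper bound concerns evaluations of $F$ only, and we make no claim about running time.

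Section 2 states the results. Section 3 compares them with earlier work, and Section 4 applies them to common shock distributions. Section 5 concludes. Proofs are in Section 6.

## 2 The Cost of Computing a Stationary Density

We first explain informally where the exponent comes from, and then give the formal statements.

### 2.1 Motivation

Throughout the paper,

$$\kappa:=k^{1-\alpha/2}.$$

A drift of length one, spread over $k$ coordinates, moves each by about $k^{-1/2}$. Roughly $\kappa$ coordinates of the shock lie within this distance of the edge. Each of them yields an inequality that the previous state must satisfy. If $F$ is sufficiently scrambled, then deciding whether the density is even positive at a point requires a search through roughly $e^{\kappa}$ candidate states.

For the converse, suppose that all past shocks are revealed up to an error $\delta$ per coordinate. We will show that the conditional law of the current state is then close to the product of its marginals, at relative entropy about $k\delta^{2\alpha/(2-\alpha)}$. Importance sampling corrects this discrepancy at a cost exponential in it. Learning the marginals costs about $\exp(\delta^{-2})$. The two costs balance at $\delta^{-2}=\kappa$.

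### 2.2 Definitions

Let $f$ be the density of one shock coordinate, and write $\mathbf f(w)=\prod_if(w_i)$ in any dimension. We use two conditions on $f$.

**Condition E($\alpha$)**, for $0<\alpha<2$. The density $f$ vanishes on $(-\infty,0)$ and has a finite mean. For some $c_0>0$, we have $\int_0^hf\ge c_0h^\alpha$ whenever $0<h\le1$.

**Condition R($\alpha$)**, for $0<\alpha\le1$. For some $b\in(0,\infty]$ and some Lipschitz function $\upsilon$,

$$f(w)=w^{\alpha-1}e^{-\upsilon(w)}\,\mathbb 1\{0<w<b\}.$$

If $b=\infty$, then $\upsilon'$ is bounded below by a positive constant on some half-line $(w_0,\infty)$.

Condition R($\alpha$) implies E($\alpha$). It also implies that $f$ has all moments and lies in $L_s$ for some $s>1$.

Fix $\rho\in(0,1)$, and let $|\cdot|$ be the Euclidean norm. Let $\mathscr F_k$ be the set of $\rho$-Lipschitz maps $F:\mathbb R^k\to\mathbb R^k$ with $|F(0)|\le k$. For $F\in\mathscr F_k$, the model (1) has transition density $q(y\mid x)=\mathbf f(y-F(x))$ and a unique stationary density $\psi_F$. The CMCDE is

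$$\psi_n(y)=\frac1n\sum_{t=1}^n q(y\mid X_t). \tag{2}$$

An *estimator of cost $n$* is a measurable procedure that knows $f$, $\rho$ and $k$. Given $y\in\mathbb R^k$ and a random seed, it evaluates $F$ exactly at no more than $n$ points and returns a number $\hat\psi(y)$. Each point may depend on $y$, the seed and all earlier answers. The smallest worst-case error is

$$e_k(n):=\inf_{\hat\psi}\ \sup_{F\in\mathscr F_k}\ \mathbb E\int|\hat\psi(y)-\psi_F(y)|\,dy .$$

One evaluation of $F$ at $x$ reveals the whole density $q(\cdot\mid x)$ and permits unlimited sampling from it. The definition therefore covers (2), which has cost $n+1$, along with its quasi-Monte Carlo, control variate and importance sampling versions. The choice $\hat\psi=0$ shows that $e_k(n)\le1$.

The letters $c$ and $C$ denote positive constants that depend only on $f$, $\alpha$ and $\rho$.

### 2.3 Main Results

Call $F\in\mathscr F_k$ *simple* if it is real analytic, $\sup_x|F(x)|\le\rho$, and $F(u,v)=(0,F_2(u))$ for some division of the coordinates into two blocks. A simple model is exactly stationary after two periods, from any initial state.

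**Theorem 2.1.** *Let $0<\alpha<2$ and assume E($\alpha$). There is $c>0$ such that $e_k(n_k)\to1$ as $k\to\infty$ whenever*

$$n_k\le\exp\big(c\,k^{1-\alpha/2}/\log k\big).$$

*This remains true if the supremum defining $e_k$ is restricted to simple $F$.*

**Theorem 2.2.** *Let $0<\alpha\le1$ and assume R($\alpha$). There is $C$ such that, for all large $k$, we have $e_k(n)\le C/\log k$ whenever*

$$n\ge\exp\big(C\,k^{1-\alpha/2}\log^5k\big).$$

Together the two theorems identify the exponent.

**Corollary 2.1.** *Let $0<\alpha\le1$ and assume R($\alpha$). For each fixed $\rho,\epsilon\in(0,1)$, the least $n$ with $e_k(n)\le\epsilon$ is $\exp(k^{1-\alpha/2+o(1)})$.*

The estimator (2) does not attain this cost, however its conditioning points are chosen.

**Lemma 2.1.** *Assume R($\alpha$) and let $F(x)=\rho x$. There is $c>0$ such that $\|\psi_n-\psi_F\|_1\to2$ as $k\to\infty$, uniformly over $n\le e^{ck}$ and over all points $X_1,\dots,X_n$.*

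**Remark 2.1.** Simple models are uniformly ergodic. If $f\in L_2$, they satisfy the hypotheses of Theorem 2.2 of BLS with a constant $V$. The lower bound thus applies within the scope of that theorem, and it is not caused by slow mixing.

## 3 Relation to the Literature

### 3.1 Conditional Density Estimators

The estimator (2) is the look-ahead estimator of Henderson and Glynn (2001). Its global theory is due to Stachurski and Martin (2008) and BLS. L'Ecuyer, Puchhammer and Ben Abdellah (2022) improve the rate in $n$ for scalar densities by quasi-Monte Carlo. Azaïs, Henry and Péchoux (2026) compare look-ahead and empirical estimators in mean squared error.

The closest work on dimension is Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020). For Gaussian noise added to IID subgaussian draws, they bound the $L_1$ error of (2) by $e^{O(k)}n^{-1/2}$. They also prove an exponential sample lower bound for estimating entropy. Theorem 2.1 concerns the density itself, under a contraction constraint, and allows the model to be queried anywhere. Lemma 2.1 is a version of the converse for channel resolvability (Han and Verdú, 1993), and is included only for comparison.

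### 3.2 Complexity Bounds

Heinrich and Mathé (1993) determine the Monte Carlo complexity of smooth integral equations in fixed dimension. Bressan, Peserico and Pretto (2018) give lower bounds for stationary probabilities of finite chains. Ge, Lee and Lu (2020) give a polynomial lower bound for log-concave normalizing constants. In economics, Bray (2022) shows how restrictive the assumptions behind the dimension-free guarantees of Rust (1997) are. We know of no earlier matching bounds on the dimension exponent for (1).

Several of our tools are borrowed.

- The unusual informativeness of an edge about a location parameter is classical (Ibragimov and Has'minskii, 1981).
- Adaptive queries to a Gaussian matrix are handled as in Simchowitz, El Alaoui and Recht (2018).
- Learning by truncated Hermite expansions follows Klivans, O'Donnell and Servedio (2008). Gatmiry, Kelner and Lee (2024) use it to learn Gaussian mixtures.
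- The truncation argument for importance sampling is that of Chatterjee and Diaconis (2018).
- Approximation by mixtures of product measures is studied by Eldan (2018) and Austin (2020).

The main new ingredients are the models used for Theorem 2.1 and the near-independence bound in Lemma 6.2.

## 4 Applications

### 4.1 Uniform and Truncated Shocks

The uniform density on $[0,1]$ satisfies R(1), so the optimal cost is $\exp(k^{1/2+o(1)})$. In a simple model, $q(\cdot\mid X_t)$ depends only on the first block of $W_t$ for $t\ge1$. The terms of (2) are therefore IID with mean $\psi_F$, and

$$\mathbb E\|\psi_n-\psi_F\|_2^2\le\|\mathbf f\|_2^2/n=1/n .$$

For these models both the $L_2$ rate and its constant are free of $k$. Yet by Theorem 2.1, no algorithm of polynomial cost keeps its worst-case $L_1$ error bounded away from one.

Truncation alone can create the difficulty. If $F$ is simple and the shocks are standard normal, then $F(X_t)$ is IID with support of diameter at most $2\rho$. Corollary 1 of Goldfeld et al. (2020) bounds the expected $\chi^2$ divergence of $\psi_n$ from $\psi_F$ by $e^{4\rho^2}/n$. Hence

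$$\mathbb E\|\psi_n-\psi_F\|_1\le e^{2\rho^2}n^{-1/2}\qquad\text{for every }k.$$

Now truncate each shock coordinate at any fixed number of standard deviations. After a translation of the state, R(1) holds. Over simple models, the cost of a fixed accuracy then rises from a constant to $\exp(k^{1/2+o(1)})$.

### 4.2 Gamma and Squared Normal Shocks

A gamma density with shape $\alpha\le1$ satisfies R($\alpha$). Exponential shocks give the exponent $1/2$. Squared normal shocks have $\alpha=1/2$ and give $3/4$. They lie exactly on the boundary of the BLS second moment condition, since $f\in L_2$ if and only if $\alpha>1/2$. For shapes between one and two the density is continuous, but Theorem 2.1 still excludes polynomial cost.

## 5 Conclusion

For contracting models whose shocks satisfy R($\alpha$), we have found how far the dependence of the CMCDE on dimension can be improved. The number of model evaluations per point can be reduced from exponential to $\exp(k^{1-\alpha/2+o(1)})$, and no further.

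We have not determined the logarithmic factors, and for $1<\alpha<2$ we have only the lower bound. It also remains open whether the upper bound can be attained with comparable running time, or with evaluations that do not depend on $y$.

## 6 Technical Appendix

We write $D(\cdot\|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $\gamma$ for a standard normal law. Let $Z\sim\gamma$. We use three standard facts.

**(G1)** If $h$ is real-valued and $L$-Lipschitz, then $\operatorname{Var}h(Z)\le L^2$ and $\mathbb P\{h(Z)>\mathbb Eh(Z)+t\}\le e^{-t^2/2L^2}$ for $t>0$.

**(G2)** Let $\mathcal T$ be a subset of the unit sphere with covering numbers $N(t)$. Then

$$w(\mathcal T):=\mathbb E\sup_{x\in\mathcal T}\langle Z,x\rangle\le C\int_0^2\sqrt{\log N(t)}\,dt .$$

If $\Theta$ has $\ell$ independent standard normal rows, then $\mathbb E\sup_{x\in\mathcal T}|\Theta x|\le\sqrt\ell+w(\mathcal T)$. See Vershynin (2018, Chapter 8) and Gordon (1988).

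**(G3)** Every law $\nu$ can be coupled with $\gamma$ at mean squared distance at most $2D(\nu\|\gamma)$ (Talagrand, 1996).

**Proof of Theorem 2.1.**

*Step 1: The models.* Let $m=\lfloor\theta\kappa/\log k\rfloor$, where $\theta\in(0,1)$ is chosen in Step 2. Let $\ell=k-m$ and $\eta=\rho/(2\sqrt k)$. For $u\in\mathbb R^m$ define

$$s(u)=\bigotimes_{j=1}^m(\cos u_j,\sin u_j)\in\mathbb R^{2^m}.$$

Let $\Theta$ be an $\ell\times2^m$ matrix of independent standard normals, and set

$$F_\Theta(u,v)=(0,\ \eta\,\Theta s(u)),\qquad (u,v)\in\mathbb R^m\times\mathbb R^\ell .$$

The vectors $s(u),\partial_1s(u),\dots,\partial_ms(u)$ are orthonormal. Let $\mathcal T$ be the set of unit vectors in their span, as $u$ ranges over $[0,2\pi]^m$. Each of these $m+1$ vectors is $1$-Lipschitz in $u$, because $\partial_js(u)=s(u+\frac\pi2e_j)$. Hence $\mathcal T$ has covering numbers at most $(Cm/t)^{2m+1}$, and (G2) gives

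$$w(\mathcal T)\le C\sqrt{m\log m}\le C\sqrt{\theta\kappa}. \tag{3}$$

By (G1) and (G2), the event $\mathcal G=\{\sup_{x\in\mathcal T}|\Theta x|\le2\sqrt k\}$ has probability tending to one. On $\mathcal G$, both $F_\Theta$ and its derivative have norm at most $\rho$, so $F_\Theta$ is simple.

For every $\Theta$, the stationary density is

$$\psi_\Theta(u,v)=\mathbf f(u)\int\mathbf f\big(v-\eta\Theta s(u')\big)\,\mathbf f(u')\,du'. \tag{4}$$

Since $|s(u')|=1$, the average $\bar\psi=\mathbb E\psi_\Theta$ is the density of $W+(0,\eta\Gamma)$, where $\Gamma$ is an independent standard normal vector in $\mathbb R^\ell$.

We compare two laws. Under $\mathbb P_1$, the point $Y$ has density $\psi_\Theta$ given $\Theta$. Under $\mathbb P_0$, the point $Y=W+(0,\eta\Gamma)$ is generated independently of $\Theta$.

*Step 2: The support of $\psi_\Theta$ is small.* We claim that

$$\beta_k:=\mathbb P_0\{\psi_\Theta(Y)>0\}\to0. \tag{5}$$

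Let $S$ index the coordinates in the second block of $Y$ that are at most $-\eta$. Under $\mathbb P_0$, the indices belong to $S$ independently, each with probability at least $\mathbb P\{\Gamma_1\le-2\}\,c_0\eta^\alpha$. Thus $|S|\ge c_1\kappa$ with probability tending to one, where $c_1$ does not depend on $\theta$.

Shocks are nonnegative. So if $\psi_\Theta(Y)>0$, some $u'$ satisfies $(\Theta s(u'))_i\le-1$ for all $i\in S$. Let $Z$ be minus the sum of the rows of $\Theta$ indexed by $S$, divided by $|S|^{1/2}$. Given $Y$, this vector is standard normal, and $\psi_\Theta(Y)>0$ implies

$$\sup_{x\in\mathcal T}\langle Z,x\rangle\ge|S|^{1/2}.$$

Choose $\theta$ so that the right side of (3) is at most $\frac12\sqrt{c_1\kappa}$. Then (G1) gives (5).

*Step 3: The estimator cannot distinguish the two laws.* Let $U\in\mathbb R^m$ have density $\mathbf f$, independently of everything else. The matrix $\mathbb E\,s(U)s(U)^\top$ is the $m$th tensor power of a positive definite $2\times2$ matrix with trace one. Its norm is therefore $\lambda^m$ for some $\lambda<1$ depending only on $f$.

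Fix an estimator of cost $n\le\lambda^{-m/2}$. This covers the range in the theorem. We may assume that it is defined, with at most $n$ evaluations, for every $\Theta$. Call its seed, queries and answers its *record*.

For a fixed input $y$, let $\Pi$ be the orthogonal projection onto the span of the vectors $s(u)$ at the queried points. Orthonormalize these vectors in order. By induction and rotation invariance, the image under $\Theta$ of each new basis vector is standard normal given the past. Moreover, given the record, $\Theta$ is distributed as $\Theta\Pi+\Theta'(I-\Pi)$, with $\Theta'$ an independent copy of $\Theta$. In particular, the squared Frobenius norm of $\Theta\Pi$ has mean at most $n\ell$.

Run the estimator at $Y$, and put $\tau=|\Pi s(U)|^2$ and $\mu=\Theta\Pi s(U)$. Under $\mathbb P_0$, the input is independent of $\Theta$, and $U$ is independent of the record. Hence

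$$\mathbb E_0\tau\le n\lambda^m,\qquad\mathbb E_0|\mu|^2\le n\ell\lambda^m. \tag{6}$$

Both bounds tend to zero faster than any power of $k$.

Let $B$ be any event determined by $Y$ and the record. Then $\mathbb P_1(B)=\int\mathbb E[\mathbb 1_B\,\psi_\Theta(y)]\,dy$, where the estimator inside the expectation is run at the fixed point $y$. For fixed $y$, the vector $\Theta s(U)$ is $N(\mu,(1-\tau)I)$ given $U$ and the record. Substitute this law in (4), discard the case $\tau=1$, and take its density relative to the law of $\Gamma$. This gives

$$\mathbb P_1(B)\ge\mathbb E_0[\mathbb 1_B\Lambda],\qquad
\Lambda=\frac{\mathbb 1\{\tau<1\}}{(1-\tau)^{\ell/2}}\exp\left\{\frac{|\Gamma|^2}2-\frac{|\Gamma-\mu|^2}{2(1-\tau)}\right\}.$$

By (6) and $\mathbb E|\Gamma|^2\le k$, we have $\Lambda\to1$ in $\mathbb P_0$-probability. Consequently

$$\mathbb P_1(B)\ge\mathbb P_0(B)-o(1), \tag{7}$$

uniformly over $B$ and over estimators.

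*Step 4: Conclusion.* Let $e$ be the estimator's worst-case error over simple $F$. We may suppose that $e\le1$, so that $\mathbb E[\,\|\hat\psi\|_1\mid\Theta]\le2$ on $\mathcal G$. Fix $K>1$ and take $B=\{\hat\psi(Y)\le K\bar\psi(Y)\}$. Markov's inequality gives $\mathbb P_0(\mathcal G\setminus B)\le2/K$.

On $B$ we have $|\hat\psi-\psi_\Theta|\ge\psi_\Theta-K\bar\psi$. Integrating over $\mathcal G\cap B\cap\{\psi_\Theta>0\}$ and using (5) and (7), we obtain

$$e\ge\mathbb P_1(\mathcal G\cap B)-K\beta_k\ge1-2/K-o(1).$$

Since $K$ is arbitrary, the theorem follows. $\square$

From here on we assume R($\alpha$). The first lemma writes $f$ as a mixture of smooth densities, in which the narrow components are rare.

**Lemma 6.1.**

*(a) We have $f=\sum_{j\ge0}\pi_jf_j$ with $0\le\pi_j\le C2^{-\alpha j}$. Each $f_j$ is a density with second moment at most $C$, and*

$$f_j\le C2^j,\qquad\int\Big(\sqrt{f_j(w-h)}-\sqrt{f_j(w)}\Big)^2dw\le C4^jh^2 .$$

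*(b) For $x,x'\in\mathbb R^k$, we have $\|\mathbf f(\cdot-x)-\mathbf f(\cdot-x')\|_1\le Ck|x-x'|^{\alpha/2}$.*

*(c) The increasing map $G$ that carries $N(0,1)$ to $f$ satisfies $G'(z)\le C(1+|z|)$.*

*Proof.* On $(0,b)$ let $d(w)=\min\{w,b-w,1\}$. Let $\chi(t)=\cos(\pi t/2)\mathbb 1\{|t|\le1\}$, and define $g_j=\sqrt f\,\chi(j+\log_2d)$, extended by zero. Then $\sum_{j\ge0}g_j^2=f$. Each $g_j$ is absolutely continuous and is supported where $2^{-j-1}\le d\le2^{1-j}$.

This set has $f$-probability at most $C2^{-\alpha j}$. On it we have $|g_j'|\le C2^j\sqrt f$, because $|(\log f)'|\le C/d$. Put $\pi_j=\int g_j^2$ and $f_j=g_j^2/\pi_j$, omitting indices with $\pi_j=0$. The behavior of $f$ at zero gives $\pi_j\ge c2^{-\alpha j}$ for all large $j$. After adjusting $c$, this holds for all retained $j$.

It follows that $\|(\sqrt{f_j})'\|_2\le C2^j$. This gives the integral bound, and also $f_j\le\int|f_j'|\le C2^j$. For $j\ge2$ the supports lie in one bounded set, and for $j\le1$ we have $f_j\le Cf$. This bounds the second moments and proves (a).

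By (a) and the Cauchy–Schwarz inequality,

$$\|f(\cdot-h)-f\|_1\le C\sum_j2^{-\alpha j}\min\{1,2^j|h|\}\le C|h|^{\alpha/2}.$$

Summing over coordinates gives (b).

For (c), note that $f$ is bounded below on bounded subsets of $(0,b)$. If $b=\infty$, then also $f(w+t)\le f(w)e^{-ct}$ for large $w$ and all $t\ge0$. Hence $f(w)\ge c\int_w^bf$ on $(0,b)$. So $G'$ is at most $C$ times the normal hazard rate, which is at most $1+|z|$. $\square$

For a random vector $Y$, let $\mathrm{TC}(Y)$ be the relative entropy of its law with respect to the product of its marginals.

**Lemma 6.2.** *Let $V$ be standard normal in any dimension. Let $\xi=\Psi(V)\in\mathbb R^k$, where $\Psi$ is $\sigma$-Lipschitz and $0<\sigma\le1$. If $W\sim\mathbf f$ is independent of $V$, then*

$$\mathrm{TC}(\xi+W)\le Ck\,\sigma^{2\alpha/(2-\alpha)}\log^3(e/\sigma).$$

*Proof.* We reveal which mixture component generated each shock, and apply the chain rule starting from the narrowest components.

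*Step 1: Bounds for one component.* Let $S$ be any random element, and let $W^{(j)}\sim f_j$ be independent of $(V,S)$. Let $p$ be the density of $\xi_i+W^{(j)}$, and let $p^S$ be its conditional density given $S$. By (G1), $p$ has variance at most $C$, so $\int\sqrt p\le C$ by the Cauchy–Schwarz inequality. Since $p^S\le C2^j$ and $\mathbb Ep^S=p$,

$$\mathbb E\int(p^S/p)^{3/2}\,p\le C2^{j/2}\int\sqrt p\le C2^{j/2}. \tag{8}$$

Jensen's inequality then gives

$$I(\xi_i+W^{(j)};S)\le C(1+j). \tag{9}$$

We need a second bound. For $x\ge0$ and $R\ge e$,

$$x\log x-x+1\le C(\log R)(\sqrt x-1)^2+4R^{-1/4}x^{3/2}. \tag{10}$$

Indeed, the ratio of the left side to $(\sqrt x-1)^2$ extends continuously to $[0,\infty)$ and grows like $\log x$. This handles $x\le R$. For $x>R$, use $\log x\le4x^{1/4}$.

By (G3), the conditional and unconditional laws of $\xi$ can be coupled at a mean squared distance whose average over $S$ is at most $2\sigma^2I(V;S)$. Squared Hellinger distance is jointly convex. So by Lemma 6.1(a), the sum over $i$ of $\mathbb E\int(\sqrt{p^S}-\sqrt p)^2$ is at most $C4^j\sigma^2I(V;S)$. Applying (10) to $x=p^S/p$ and using (8), we get

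$$\sum_{i=1}^kI(\xi_i+W^{(j)};S)\le C(\log R)\,4^j\sigma^2I(V;S)+CkR^{-1/4}2^{j/2}. \tag{11}$$

*Step 2: The chain rule.* Generate $W$ by drawing IID labels $\Omega_i$ with law $(\pi_j)$, and then drawing $W_i$ from $f_{\Omega_i}$. Let $Y=\xi+W$ and

$$S_j=\big(\Omega,\ (Y_l)_{l:\,\Omega_l\ge j}\big).$$

Given $\Omega$ and $V$, the $Y_l$ are independent. Mutual information with $V$ is therefore subadditive given $\Omega$, and (9) with $S=V$ yields

$$I(V;S_j)\le Ck\sum_{j'\ge j}\pi_{j'}(1+j')\le Ck(1+j)2^{-\alpha j}. \tag{12}$$

Apply the data processing inequality to the pairs $(Y_i,\Omega_i)$. Since the labels are independent, $\mathrm{TC}(Y)$ is at most the average over $\omega$ of $\mathrm{TC}(Y\mid\Omega=\omega)$. For fixed $\omega$, order the coordinates by decreasing label. The chain rule gives

$$\mathrm{TC}(Y\mid\Omega=\omega)\le\sum_iI\big(Y_i;(Y_l)_{l\ne i,\ \omega_l\ge\omega_i}\mid\Omega=\omega\big).$$

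When $\omega_i=j$, the $i$th term equals

$$I\big(\xi_i+W^{(j)};(Y_l)_{l\ne i,\ \omega_l\ge j}\mid\Omega=\omega\big),$$

where $W^{(j)}$ is a fresh shock. For fixed $j$, this expression does not depend on $\omega_i$, and its average over $\omega$ is at most $I(\xi_i+W^{(j)};S_j)$. Hence

$$\mathrm{TC}(Y)\le\sum_j\pi_j\sum_iI(\xi_i+W^{(j)};S_j). \tag{13}$$

*Step 3: Summation.* Let $\tau=\sigma^{2\alpha/(2-\alpha)}$, and let $j_*$ be the largest integer with $2^{(2-\alpha)j_*}\le\sigma^{-2}$. By (9), the terms of (13) with $j>j_*$ total at most $Ck\tau\log(e/\sigma)$.

For $j\le j_*$, take $R=e\sigma^{-12}$. Because $\alpha\le1$,

$$\sigma^22^{(2-2\alpha)j}\le\tau,\qquad R^{-1/4}2^{j/2}\le\sigma^2\le\tau .$$

By (11) and (12), each such term is at most $Ck\tau\log^2(e/\sigma)$. There are at most $C\log(e/\sigma)$ of them. $\square$

The next lemma shows that the product of the conditional marginals can be learned. Put $\delta=\kappa^{-1/2}$ and $a=\sqrt{1-\delta^2}$.

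**Lemma 6.3.** *Let $k$ be large, let $m\le k^2$, and let $\Psi:\mathbb R^m\to\mathbb R^k$ be $k$-Lipschitz. Let $Y=\Psi(aV+\delta V')+W$, where $V,V'\sim\gamma$ and $W\sim\mathbf f$ are independent. Let $p^i(\cdot\mid v)$ be the density of $Y_i$ given $V=v$. From the values of $\Psi$ at $0$ and at an independent sample $\Xi$ of $M\le\exp(C\kappa\log^2k)$ standard normal points, one can construct strictly positive densities $\tilde p(\cdot\mid v)$ on $\mathbb R^k$, of at most polynomial growth in $v$, such that*

$$\mathbb P\Big\{\prod_ip^i(Y_i\mid V)>e\,\tilde p(Y\mid V)\Big\}\le C/k .$$

*Proof.* Fix $i$. Since $f\in L_s$ for some $s>1$ and $\mathbb E|Y_i-\Psi_i(0)|\le Ck^2$, we can choose $A=k^C$ so that

$$\int(f-A)^+\le k^{-3},\qquad\mathbb P\{|Y_i-\Psi_i(0)|>A\}\le k^{-3}.$$

For $x\in\mathbb R$ define

$$g_x(z)=\min\{f(x-\Psi_i(z)),A\}\,\mathbb 1\{|x-\Psi_i(0)|\le A\},\qquad\bar g_x(v)=\mathbb Eg_x(av+\delta V').$$

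Then $\mathbb E\int|p^i(x\mid V)-\bar g_x(V)|\,dx\le2k^{-3}$.

Let $(h_\beta)$ be the orthonormal Hermite polynomials on $\mathbb R^m$. Mehler's formula states that $\bar g_x=\sum_\beta a^{|\beta|}c_\beta h_\beta$, where $c_\beta=\int g_xh_\beta\,d\gamma$. Form $\hat g_x$ by keeping the terms with $|\beta|\le d$ and replacing each $c_\beta$ by its sample mean over $\Xi$. There are at most $(m+1)^d$ such terms, and each sample mean has variance at most $A^2/M$. Therefore

$$\mathbb E\big(\hat g_x(V)-\bar g_x(V)\big)^2\le A^2\big(e^{-d/\kappa}+(m+1)^d/M\big).$$

Both functions vanish for $x$ outside an interval of length $2A$. Take $d=\lceil C'\kappa\log k\rceil$ and $M=\lceil k^{C'}(m+1)^d\rceil$ with $C'$ large. Then $\mathbb E\int|\hat g_x(V)-\bar g_x(V)|\,dx\le k^{-3}$.

Let $\tilde p^i(x\mid v)$ be the density in $x$ proportional to $\hat g_x(v)^++k^{-3}\varphi(x)$, where $\varphi$ is the normal density. Normalizing a nonnegative function at most doubles its $L_1$ distance from a density. Thus

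$$\mathbb E\|\tilde p^i(\cdot\mid V)-p^i(\cdot\mid V)\|_1\le8k^{-3}.$$

Wherever $p^i>(1+1/k)\tilde p^i$, we have $p^i\le(k+1)(p^i-\tilde p^i)$. So $Y_i$ falls in that set with probability at most $Ck^{-2}$. Put $\tilde p=\prod_i\tilde p^i$ and take a union bound. The growth claim holds because $\hat g_x$ is a polynomial in $v$ and each normalizing constant is at least $k^{-3}$. $\square$

**Proof of Theorem 2.2.**

*Step 1: Reduction to Gaussian inputs.* A stationary state has mean norm at most $Ck$. Couple the path from $X_0=0$ with a stationary path, using the same shocks. By Lemma 6.1(b), the density of $X_T$ is within $Ck(\rho^Tk)^{\alpha/2}$ of $\psi_F$ in $L_1$. Choose $T=\lceil C\log k\rceil$ so that this is at most $1/k$.

Let $m=k(T-1)$. For $z\in\mathbb R^m$, clip each coordinate to $[-\sqrt{8\log k},\sqrt{8\log k}\,]$ and apply $G$ from Lemma 6.1(c). Use the results as $W_1,\dots,W_{T-1}$, and put $\Phi(z)=F(X_{T-1})$. One evaluation of $\Phi$ costs $T$ evaluations of $F$. By Lemma 6.1(c), contraction and the Cauchy–Schwarz inequality, $\Phi$ is $L$-Lipschitz with $L=C\sqrt{\log k}\ge1$.

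For $Z\sim\gamma$, clipping occurs with probability at most $C/k$. Hence the density $p_0$ of $Y=\Phi(Z)+W$ satisfies

$$\|p_0-\psi_F\|_1\le C/k. \tag{14}$$

*Step 2: The estimator.* Since $\delta$ is a negative power of $k$, we can fix an integer $J=J(\alpha)$ such that $k(L\delta^J\sqrt m)^{\alpha/2}\le1/k$ for large $k$. Take independent $V_1,\dots,V_{J+1}\sim\gamma$ and set

$$U_0=0,\qquad U_j=U_{j-1}+a\delta^{j-1}V_j,\qquad Z=U_J+\delta^JV_{J+1}.$$

Then $Z\sim\gamma$, and $Z-U_j$ is $N(0,\delta^{2j}I)$, independently of $V_1,\dots,V_j$. Let $p_j$ be the conditional density of $Y$ given $U_j$.

For $1\le j\le J$, apply Lemma 6.3 to $\Psi(z)=\Phi(U_{j-1}+\delta^{j-1}z)$ with a fresh sample $\Xi_j$. Call the result $\tilde p_j$, and put

$$N_j(y)=\int\tilde p_j(y\mid v)\,\gamma(dv).$$

This is a finite, positive density in $y$, determined by $U_{j-1}$ and $\Xi_j$.

Let $\zeta=(\Xi_1,V_1,\dots,\Xi_J,V_J,V_{J+1})$, and let $\mathbb Q$ be its law. Given $y$, the estimator draws these variables in order, with one change: for $j\le J$, it draws $V_j$ from $\tilde p_j(y\mid v)\gamma(dv)/N_j(y)$. The resulting law $\mathbb Q_y$ has density

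$$r_y(\zeta)=\prod_{j=1}^J\frac{\tilde p_j(y\mid V_j)}{N_j(y)}>0$$

with respect to $\mathbb Q$. From $N$ independent draws, the estimator returns

$$\hat\psi(y)=\frac1N\sum_{i=1}^N\frac{\mathbf f(y-\Phi(Z^i))}{r_y(\zeta^i)}.$$

This is unbiased for $p_0(y)$. Its cost is at most $NT\,(J(M+1)+1)$.

*Step 3: The error.* Where $p_0(y)=0$, the estimator vanishes almost surely. Where $0<p_0(y)<\infty$, put

$$\Lambda(y,\zeta)=\frac{\mathbf f(y-\Phi(Z))}{p_0(y)\,r_y(\zeta)},$$

which has mean one under $\mathbb Q_y$. For $K>0$, the variable $\Lambda\mathbb 1\{\Lambda\le K\}$ has variance at most $K$. Hence

$$\mathbb E\left|\frac{\hat\psi(y)}{p_0(y)}-1\right|\le\sqrt{K/N}+2\int_{\{\Lambda>K\}}\Lambda\,d\mathbb Q_y .$$

Multiplying by $p_0(y)$ and integrating gives

$$\mathbb E\|\hat\psi-p_0\|_1\le\sqrt{K/N}+2\,\mathbb P\{\Lambda(Y,\zeta)>K\}, \tag{15}$$

where now $\zeta\sim\mathbb Q$ and $Y=\Phi(Z)+W$.

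Let $\bar p_j$ be the product of the marginals of $p_j$. Almost surely,

$$\Lambda(Y,\zeta)=\frac{\mathbf f(Y-\Phi(Z))}{p_J(Y)}\prod_{j=1}^J\left[\frac{p_j(Y)}{\bar p_j(Y)}\cdot\frac{\bar p_j(Y)}{\tilde p_j(Y\mid V_j)}\cdot\frac{N_j(Y)}{p_{j-1}(Y)}\right].$$

We bound the four kinds of factor in turn.

1. The leading factor exceeds $2$ with probability at most $\mathbb E\|\mathbf f(\cdot-\Phi(Z))-p_J\|_1$. This is at most $C/k$, by Lemma 6.1(b) and the choice of $J$.

2. Given $U_j$, Lemma 6.2 applies with $\sigma=L\delta$, which is at most one for large $k$. Since $k\delta^{2\alpha/(2-\alpha)}=\kappa$ and $L^{2\alpha/(2-\alpha)}\le L^2$, it gives $D(p_j\|\bar p_j)\le C\kappa\log^4k$. The negative part of a log likelihood ratio has mean at most one. By Markov's inequality, $p_j(Y)/\bar p_j(Y)$ exceeds $\exp(\kappa\log^5k)$ with probability at most $C/\log k$.

3. By Lemma 6.3, applied given $U_{j-1}$, the next factor exceeds $e$ with probability at most $C/k$.

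4. Given $U_{j-1}$ and $\Xi_j$, the point $Y$ has density $p_{j-1}$, and $N_j$ is a fixed density. The last factor therefore has mean at most one, and exceeds $k$ with probability at most $1/k$.

Take $K=2\big(ek\exp(\kappa\log^5k)\big)^J$ and $N=\lceil kK\rceil$. By (14) and (15), the error is at most $C/\log k$, uniformly over $\mathscr F_k$. The cost is at most $\exp(C\kappa\log^5k)$. $\square$

**Proof of Lemma 2.1.** Here $\psi_F$ is the $k$-fold product of the scalar stationary density $f_*$. Both $f$ and $f_*$ have finite variance and lie in $L_s$ for some $s>1$. Their differential entropies $h$ and $h_*$ are therefore finite. The difference $h_*-h=:3c'$ is positive, since it is the mutual information between two successive scalar states.

The set $A=\{\mathbf f\ge e^{-k(h+c')}\}$ has volume at most $e^{k(h+c')}$. By the law of large numbers, $\int_A\mathbf f\to1$. Hence $\psi_n$ gives mass $1-o(1)$ to $\bigcup_t(\rho X_t+A)$.

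Again by the law of large numbers, $\psi_F\le e^{-k(h_*-c')}$ outside a set of $\psi_F$-mass $o(1)$. The union therefore has $\psi_F$-mass at most $o(1)+ne^{-c'k}$. Taking $c=c'/2$ completes the proof. $\square$
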